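\documentclass[10pt,twocolumn,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\hat{\mathcal{C}}^{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How large can a direct correlation be under the observed marginals?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Wu proposed reading each Jensen--Shannon measure of direct correlation against the largest value that the observed marginals allow. We study this value for finite variables with prescribed $p(x)$, $p(y)$ and $p(z)$. For the regularized conditional mutual information (CMI), part mutual information (PMI) and independent conditional mutual information (ICMI), we find in closed form the least upper bound that depends only on $p(x)$ and $p(y)$. For the squared regularized CMI it is a generalized entropy of the join of the two marginals in the majorization lattice. When no value of the confounder has probability above $\delta$, we construct distributions whose squared measures come within $O(\delta)$ of the bound for the CMI and ICMI, and within $O(\delta\log(2/\delta))$ for the PMI. The constants do not depend on the alphabets, and examples show that all three orders are optimal in the worst case. Deciding whether the CMI bound is reached exactly is strongly NP-hard for a uniform confounder of any fixed size.
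\end{abstract}

\maketitle

\section{Introduction}

A measured dependence says little until one knows how large it could have been. The frequencies of the individual variables already limit it: a rare outcome cannot be a copy of a balanced treatment. The same holds for the direct correlation between $X$ and $Y$, the dependence that remains once a third variable $Z$ is taken into account.

Wu and Wu~\cite{WuWu} regularized the main measures of direct correlation with the Jensen--Shannon (JS) divergence. They defined the \emph{achievable upper bound} of a measure as its maximum over joint distributions with the observed marginals, and proposed it as the scale on which data should be read. Their closed-form maxima concern the different problem in which only the alphabet sizes are fixed. For observed marginals they enumerate couplings $Y=f(X,Z)$, which are exponentially many and need not preserve $p(y)$.

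For two variables and Shannon's mutual information, the corresponding question is the minimum-entropy coupling problem. It is NP-hard~\cite{KSS}. Cicalese, Gargano and Vaccaro~\cite{CGV} solved it to within one bit using the meet of the marginals in the majorization lattice~\cite{CV}. For three variables, Li and El Gamal~\cite{LEG} studied the maximum of the conditional mutual information over $Z$ when the whole table $p(x,y)$ is given, and observed that $X$ and $Y$ may be taken to determine each other given $Z$. These works do not treat JS measures or a confounder with a prescribed distribution.

Here we determine how far the bounds of Ref.~\cite{WuWu} can be improved by knowing $p(x)$ and $p(y)$. Each of the three measures based on removing the direct correlation has a sharp, explicit ceiling (Proposition~\ref{p:ceil}). Prescribing $p(z)$ as well lowers the maximum by an amount controlled by the largest $p(z)$, however large the alphabets are (Proposition~\ref{p:rate}). The orders of these errors cannot be improved (Proposition~\ref{p:sharp}), and deciding whether the CMI error vanishes is NP-hard (Proposition~\ref{p:hard}). Section~\ref{s:data} revisits the Titanic data. The proofs are in the Appendix.

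\section{Direct correlation}

All alphabets are finite, with sizes $d_X,d_Y\ge2$ and $d_Z\ge1$. We write $\mu,\nu,w$ for the marginals of $X,Y,Z$, all of full support, and
\begin{equation}
\delta=\max_z w(z).
\end{equation}
The \emph{stratum} $p_z$ is the distribution of $(X,Y)$ given $Z=z$. For $c\ge0$ let
\begin{equation}
\psi(c)=\tfrac12\bigl[(1+c)\log_2(1+c)-c\log_2c\bigr]
\end{equation}
and $\varphi(c)=1-\psi(c)$. On $[0,1]$, $\varphi$ is the function of that name in Ref.~\cite{WuWu}. In bits,
\begin{equation}
D_{JS}(P\|Q)=\sum_{i:\,P_i>0}P_i\,\varphi(Q_i/P_i).
\label{e:js}
\end{equation}
For a two-variable distribution $P$ we put $J(P)=D_{JS}(P\|P_XP_Y)$.

The squares of the regularized CMI, the regularized PMI (built on the PMI of Ref.~\cite{Zhao}) and the regularized ICMI from $X$ to $Y$ are~\cite{WuWu}
\begin{align}
(\C_{rcmi})^2&=\sum_z w(z)J(p_z),\\
(\C_{rpmi})^2&=\sum_z w(z)D_{JS}(p_z\|a_zb_z),\\
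(\C_{ricmi})^2&=\sum_{x,z}\mu(x)w(z)\,j(x,z),
\end{align}
where
\begin{align*}
a_z(x)&=\textstyle\sum_y p(x|y,z)\nu(y),\\
b_z(y)&=\textstyle\sum_x p(y|x,z)\mu(x),\\
j(x,z)&=D_{JS}\bigl(p(y|x,z)\,\|\,p(y|z)\bigr).
\end{align*}
We abbreviate the measures as rCMI, rPMI and rICMI.

The do-calculus measures are built from the kernel $K(y|x)=\sum_zp(y|x,z)w(z)$. The normalized and regularized average causal effects (NACE and RACE) are the largest total variation distance and the largest $\sqrt{D_{JS}}$ between two rows of $K$. The measure $\C_{rmi,do}$ is $\sqrt{J}$ evaluated at $\mu(x)K(y|x)$.

For $\bullet=rcmi,rpmi,ricmi$, the \emph{squared} achievable upper bound is
\begin{equation}
A_\bullet(\mu,\nu,w)=\sup_p\,(\C_\bullet)^2,
\end{equation}
where $p$ has the three marginals $\mu,\nu,w$. No two-variable marginal is fixed. As in Ref.~\cite{WuWu}, suprema run over strictly positive $p$, so that every conditional is defined. For the rCMI this restriction makes no difference: the measure is continuous, and mixing $p$ with $\mu\nu w$ preserves the marginals. Thus $A_{rcmi}$ is a maximum over all $p$ with these marginals, zero cells included.

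\section{Upper bounds under the observed marginals}
\label{s:bounds}

\subsection{Closed forms}

Sort probability vectors in decreasing order and pad them with zeros. We say that $r$ \emph{majorizes} $\mu$ if each partial sum of $r$ is at least the corresponding partial sum of $\mu$. Among the vectors that majorize both $\mu$ and $\nu$ there is a least one, the \emph{join} $\mu\vee\nu$~\cite{CV}. Its partial sums, starting from $0$, form the least concave sequence lying above those of both $\mu$ and $\nu$. We attach to a probability vector the generalized entropy
\begin{equation}
\Phi(r)=\sum_i r_i\,\varphi(r_i).
\end{equation}

Next, cut $[0,1]$ into intervals of lengths $\mu(x)$ in decreasing order, and let $\mu^{\downarrow}(t)$ be the length of the interval containing $t$. Define $\nu^{\uparrow}(t)$ likewise, with the lengths $\nu(y)$ in increasing order. The three ceilings are
\begin{align}
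B_{rcmi}&=\Phi(\mu\vee\nu),\\
B_{rpmi}&=\int_0^1\varphi\bigl(\mu^{\downarrow}(t)\,\nu^{\uparrow}(t)\bigr)\,dt,\\
B_{ricmi}&=1-\sum_x\mu(x)^2.
\end{align}

\begin{proposition}[sharp ceilings]
\label{p:ceil}
For all $\mu,\nu$ and each of the three measures,
\begin{equation}
\sup_w A_\bullet(\mu,\nu,w)=B_\bullet(\mu,\nu),
\end{equation}
where $w$ ranges over distributions on all finite alphabets. For the rCMI the ceiling is attained by a distribution, possibly with zero cells, that has $d_Z\le d_X+d_Y-1$. The same distribution maximizes the Shannon CMI under the marginals $\mu,\nu$, and that maximum is $H(\mu\vee\nu)$.
\end{proposition}

Two of the upper bounds have antecedents. The inequality $A_{ricmi}\le B_{ricmi}$ is an intermediate step in the appendix of Ref.~\cite{WuWu}; we add its sharpness for arbitrary $\mu$ and $\nu$. The two-variable Shannon inequality $I(X;Y)\le H(\mu\vee\nu)$ follows from the meet bound of Ref.~\cite{CGV} and the supermodularity of $H$~\cite{CV}. That route uses the identity $I(X;Y)=H(X)+H(Y)-H(X,Y)$, which is not available for $J$.

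The join improves on what either marginal gives separately. Take $\mu=(\frac12,\frac12)$, and let $\nu$ have one mass $\frac34$ and ten masses $\frac1{40}$. Then $\min\{\Phi(\mu),\Phi(\nu)\}\approx0.311$, whereas $\mu\vee\nu=(\frac34,\frac14)$ and $B_{rcmi}\approx0.241$. For uniform marginals the ceilings reduce to the alphabet-size values $\varphi(1/\min(d_X,d_Y))$, $\varphi(1/(d_Xd_Y))$ and $1-1/d_X$ of Ref.~\cite{WuWu}.

\subsection{The effect of the confounder's marginal}

In data, $w$ is observed too, and the stratum weights required by Proposition~\ref{p:ceil} will usually be unavailable. Rounding those weights one at a time costs an amount proportional to $(d_X+d_Y)\delta$. Our main construction removes the dependence on the alphabets.

\begin{proposition}[prescribed confounder]
\label{p:rate}
For all $\mu,\nu,w$,
\begin{align}
0\le B_{rcmi}-A_{rcmi}&\le12\,\delta,\label{e:r1}\\
0\le B_{rpmi}-A_{rpmi}&\le\psi(4\delta)+4\delta,\label{e:r2}\\
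0\le B_{ricmi}-A_{ricmi}&\le4\,\delta.\label{e:r3}
\end{align}
\end{proposition}

Here $\psi(4\delta)=O(\delta\log(2/\delta))$. Thus, for a given accuracy, a fixed number of equally likely strata brings each measure that close to its ceiling for every pair $\mu,\nu$.

For the rCMI, the idea is to hide a common label with distribution $\mu\vee\nu$ in both $X$ and $Y$. The encoding varies with $Z$ so that the marginals come out right. It may have to change many times, but the changes can be arranged to disturb labels of total probability less than $2$. A change that falls inside a stratum then costs $O(\delta)$ times the probability of the label it disturbs.

\section{Examples that limit further improvement}
\label{s:limits}

By Proposition~\ref{p:rate}, $B_\bullet$ is the only function of $\mu,\nu$ that approximates $A_\bullet$ with vanishing error as $\delta\to0$. The following examples therefore limit the accuracy of every such formula.

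\begin{proposition}[optimal orders]
\label{p:sharp}
Let $w$ be uniform on $k\ge1$ values, so that $\delta=1/k$.

(a) If $\mu=(\frac34-\frac1{4k},\frac14+\frac1{4k})$ and $\nu=(\frac34,\frac14)$, then $B_{rcmi}-A_{rcmi}\ge\delta/512$.

(b) If $\mu=(\frac12,\frac12)$ and $\nu$ is uniform on sufficiently many values, then $B_{rpmi}-A_{rpmi}\ge\frac{\delta}{4}\log_2\frac2\delta$.

(c) If $\nu=(\frac12,\frac12)$ and $\mu$ is uniform on at least $6k$ values, then $B_{ricmi}-A_{ricmi}\ge\delta/2$.
\end{proposition}

The worst-case errors are thus $\Theta(\delta)$ for the rCMI and rICMI, and $\Theta(\delta\log(2/\delta))$ for the rPMI. We have not optimized the constants.

One might still hope to compute the rCMI bound exactly from all of $w$, or to find similar ceilings for the do-calculus family. Both tasks meet a computational obstacle.

\begin{proposition}[hardness]
\label{p:hard}
Let the input be rational marginals $\mu,\nu$.

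(a) For every fixed $k\ge1$, with $w$ uniform on $k$ values, deciding whether $A_{rcmi}=B_{rcmi}$ is strongly NP-hard.

(b) Let $\mu=(\frac12,\frac12)$, with $w$ either prescribed or free. Each of the suprema of NACE, RACE and $(\C_{rmi,do})^2$ equals its largest possible value ($1$, $1$ and $\varphi(\frac12)$, respectively) if and only if some set has $\nu$-probability $\frac12$. Deciding this is NP-hard.
\end{proposition}

The two families of Ref.~\cite{WuWu} therefore differ when the confounder is free. The removal family then has explicit maxima, while the do-calculus family retains a hard partition problem.

\section{Application to real-world data}
\label{s:data}

In the Titanic data of Ref.~\cite{WuWu}, $X$ is class, $Y$ is survival and $Z$ is sex. The three classes contain $(94,76,144)$ women and $(122,108,347)$ men, and $342$ of the $891$ passengers survived. Here $\mu\vee\nu=\nu$. After taking square roots, the ceilings are about $0.544$ for the rCMI, $0.785$ for the rPMI and $0.771$ for the rICMI.

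With only two strata, the error estimates of Proposition~\ref{p:rate} are uninformative, but an explicit table comes close to the first ceiling. Let the survivors be exactly the women in the second and third classes and the men in the first. Since $76+144+122=342$, this preserves both $p(x,z)$ and $p(y)$. Writing $\Phi_2(u)=\Phi(u,1-u)$, its squared rCMI is
\begin{equation}
\tfrac{314}{891}\,\Phi_2\bigl(\tfrac{94}{314}\bigr)+\tfrac{577}{891}\,\Phi_2\bigl(\tfrac{122}{577}\bigr)\approx0.234.
\end{equation}
Hence
\begin{equation}
0.483<\sqrt{A_{rcmi}}<0.545 .
\end{equation}

Reference~\cite{WuWu} lists $0.246$ for this bound. Our table is a deterministic coupling with the observed $p(x,z)$, so that entry is too small even for the class enumerated there. The observed rCMI of $0.160$ is about $29$--$33\%$ of its achievable upper bound, in place of the reported $65\%$.

\section{Conclusion}

Given $p(x)$ and $p(y)$, the largest rCMI is governed by their majorization join, the supremum of the rPMI by their oppositely ordered coupling, and that of the rICMI by the collision probability of $X$. Prescribing $p(z)$ changes these values by amounts whose worst-case order we have determined, uniformly in the alphabet sizes. The ceilings remain upper bounds when $p(x,z)$ is fixed as well, but we do not claim that they are sharp under that extra constraint.

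\section*{Appendix}

\subsection{Preliminaries}

We use the joint convexity of $D_{JS}$ and its decrease under coarse-graining. From $\varphi'(c)=-\frac12\log_2(1+1/c)$ we get three further facts.

(F1) $\varphi$ is decreasing and convex. Hence $\psi$ is increasing and concave, and it is subadditive because $\psi(0)=0$.

(F2) $-c\varphi'(c)$ is increasing on $(0,\infty)$, and lies in $[c/2,1/2]$ for $c\le1$.

(F3) $(c\varphi(c))''=\frac1{\ln2}\bigl[\ln\frac c{1+c}+\frac1{2(1+c)}\bigr]$, as computed in Ref.~\cite{WuWu}. This expression increases with $c$ and is below $-\frac12$ at $c=1$. So $\Phi$ is strictly concave. Being symmetric, it satisfies $\Phi(r)\le\Phi(r')$ whenever $r$ majorizes $r'$.

Call a distribution of $(X,Y)$ a \emph{matching} if each row and each column has at most one occupied cell. By Eq.~(\ref{e:js}), a matching with cell masses $r$ has $J=\Phi(r)$. The first lemma adapts the double use of functional representation in Ref.~\cite{LEG}.

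\begin{lemma}[matchings]
\label{l:match}
Every $P$ is a mixture $\sum_l\lambda_lP_l$ of matchings with $J(P)\le\sum_l\lambda_lJ(P_l)$. The same holds for Shannon's mutual information.
\end{lemma}

\textbf{Proof.}
With $P_X$ fixed, both $P$ and $P_XP_Y$ are linear in the kernel $P(y|x)$, so $J$ is convex in that kernel. Write the kernel as a mixture of deterministic ones. Each resulting component has at most one occupied cell in each row. Now decompose each component in the same way with $X$ and $Y$ exchanged. Supports can only shrink, so the final components are matchings. Only joint convexity was used, and the Kullback--Leibler divergence has it too. \hfill$\square$

\begin{lemma}[deficit]
\label{l:def}
Let $e(P)$ be the least error probability in guessing $Y$ from $X$, and let $m$ be the least positive value of $P(y)$. Then
\begin{equation}
\Phi(P_Y)-J(P)\ge\tfrac12\,m\,e(P).
\end{equation}
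Moreover, $J(P)=\Phi(P_Y)$ exactly when $Y$ is a function of $X$.
\end{lemma}

\textbf{Proof.}
By Eq.~(\ref{e:js}) the left side equals
\[
\E\bigl[\varphi(P(Y))-\varphi\bigl(P(Y)/P(Y|X)\bigr)\bigr],
\]
which vanishes if $Y$ is a function of $X$. By (F2), $-c\varphi'(c)\ge m/2$ for $c\ge m$. The bracket is therefore at least $\frac m2\ln\frac1{P(Y|X)}\ge\frac m2(1-P(Y|X))$. Finally, $\E\,P(Y|X)\le1-e(P)$. \hfill$\square$

The next construction is the scheduling procedure of Gonzalez and Sahni~\cite{GS}, with $r_i$ as machine speeds and $\mu(x)$ as job sizes. Part (b) is the additional property that we need. Give $[0,1)\times\{1,\dots,n\}$ the product of Lebesgue measure and $r$, and call this measure \emph{mass}.

\begin{lemma}[schedule]
\label{l:sched}
Let $r_1\ge\dots\ge r_n\ge0$ majorize a distribution $\mu$ on $n$ symbols. There are times $\tau_2,\dots,\tau_n\in[0,1]$ and bijections $x_t$ from $\{1,\dots,n\}$ to the symbols, changing with $t$ only at these times, such that:

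(a) the set $\{(t,i):x_t(i)=x\}$ has mass $\mu(x)$ for each $x$;

(b) over any open interval $I\subseteq(0,1)$ one can delete a set of mass at most $|I|\sum_{b:\,\tau_b\in I}r_b$ so that, on the remaining points $(t,i)$ with $t\in I$, the symbol $x_t(i)$ determines $i$.
\end{lemma}

\textbf{Proof.}
\emph{Construction.} A \emph{track} is the graph of a step function from $[0,1)$ to $\{1,\dots,n\}$. We maintain a partition of the space into $n$ tracks, each \emph{active} or \emph{finished}. A finished track carries a symbol $x$, has mass $\mu(x)$, and is never altered. We also maintain a partition of $\{1,\dots,n\}$ into consecutive blocks $G_1<\dots<G_m$. Every track stays inside one block, and each block $G_l$ has exactly one active track $\gamma_l$.

Since $r$ is sorted, the masses of the active tracks satisfy $c_1\ge\dots\ge c_m$. We keep the invariant that they majorize the probabilities $u_1\ge\dots\ge u_m$ of the unassigned symbols, with the same total. Initially the blocks are singletons and all tracks are constant and active.

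If $m\ge2$, then $c_1\ge u_1\ge c_m$, so $c_l\ge u_1\ge c_{l+1}$ for some $l<m$. By continuity there is a time $\tau$ such that the track following $\gamma_l$ before $\tau$, and $\gamma_{l+1}$ from $\tau$ on, has mass $u_1$. Finish this track with the corresponding symbol. The other two pieces form a new active track, of mass $c_l+c_{l+1}-u_1$. Set $\tau_b=\tau$ for $b=\min G_{l+1}$, and merge $G_l$ with $G_{l+1}$.

The invariant persists. For $s<l$, the first $s$ new active masses sum to at least $su_1$. For $s\ge l$ they sum to $c_1+\dots+c_{s+1}-u_1$. Both quantities are at least $u_2+\dots+u_{s+1}$. When $m=1$, give the last symbol to the last track.

Each $b\in\{2,\dots,n\}$ has been used once. Let $x_t(i)$ be the symbol on the track through $(t,i)$. This proves (a).

\emph{Deletion.} For each step with $\tau_b\in I$, delete the part over $I$ of the track that was $\gamma_{l+1}$ just before that step. Its indices are at least $b$, so the deleted mass is at most $|I|r_b$.

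Suppose $(t,i)$ and $(t',i')$ carry the same symbol, with $t,t'\in I$ and $i<i'$. Consider the step that merges the blocks of $i$ and $i'$. Just before it, neither point is on a finished track, because that track would have to contain both. So the points lie on $\gamma_l$ and $\gamma_{l+1}$, respectively. Just after the step they lie on the same track, because one of the two new tracks is finished. Hence $\min(t,t')<\tau_b\le\max(t,t')$. It follows that $\tau_b\in I$ and that $(t',i')$ was deleted. \hfill$\square$

\subsection{Proofs and constructions for Section~\ref{s:bounds}}

\textbf{Proof of Propositions~\ref{p:ceil} and~\ref{p:rate}.}

\emph{(i) Upper bound for the rCMI.}
Apply Lemma~\ref{l:match} in every stratum. This writes $p(x,y)$ as a mixture of matchings, with weights $\lambda_l$ and sorted mass vectors $r^{(l)}$, such that
\[
(\C_{rcmi})^2\le\sum_l\lambda_l\Phi(r^{(l)})\le\Phi(\bar r),\qquad\bar r=\sum_l\lambda_lr^{(l)}.
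\]
In the $l$th matching, any $s$ rows carry at most $r^{(l)}_1+\dots+r^{(l)}_s$. So $\bar r$ majorizes $\mu$, and likewise $\nu$. It therefore majorizes $\mu\vee\nu$, and $\Phi(\bar r)\le\Phi(\mu\vee\nu)$. The same argument with $H$ in place of $\Phi$ bounds the Shannon CMI by $H(\mu\vee\nu)$.

\emph{(ii) Upper bounds for the rPMI and rICMI.}
Fix a stratum $P=p_z$. Since $b_z(y)\ge\mu(x)P(y|x)$,
\[
\frac{a_z(x)b_z(y)}{P(x,y)}\ge\frac{\mu(x)a_z(x)}{P(x)}
=\sum_{y'}P(y'|x)\frac{\mu(x)\nu(y')}{P(y')}.
\]
Insert this in Eq.~(\ref{e:js}), use (F1), and average over $z$:
\begin{equation}
(\C_{rpmi})^2\le\E\,\varphi\Bigl(\frac{\mu(X)\nu(Y)}{p(Y|Z)}\Bigr)\le\E\,\varphi\bigl(\mu(X)\nu(Y)\bigr).
\label{e:pmi}
\end{equation}
By (F2), $\partial_u\partial_v\varphi(uv)\le0$. For a function with nonpositive mixed derivative, the expectation under given marginals is largest at the oppositely ordered coupling~\cite{Tchen}. The last term is therefore at most $B_{rpmi}$.

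For the rICMI we follow Ref.~\cite{WuWu}. Convexity gives $j(x,z)\le1-p(x|z)$, and summing with weights $\mu(x)w(z)$ gives $B_{ricmi}$.

\emph{(iii) Attainment for the rCMI.}
Let $r=\mu\vee\nu$, which has at most $\min(d_X,d_Y)$ nonzero entries. Apply Lemma~\ref{l:sched} to $\mu$ and to $\nu$, obtaining $x_t$ and $y_t$. Let $U$ be uniform on $[0,1)$, let $L\sim r$ be independent of $U$, and put
\[
X=x_U(L),\qquad Y=y_U(L).
\]
These variables have marginals $\mu$ and $\nu$. The switching times of the two schedules cut $[0,1)$ into at most $d_X+d_Y-1$ intervals. If $Z$ names the interval containing $U$, every stratum is a matching with masses $r$. This attains both $\Phi(r)$ and $H(r)$.

\emph{(iv) The rCMI with prescribed $w$.}
Keep $(U,L,X,Y)$. Let $\kappa$ be the measure on $[0,1]$ that places $r_b$ at $\tau_b$, summed over both schedules. Its total is $2(1-r_1)<2$. Cutting at quantiles of $\kappa$ divides $(0,1)$ into at most four open \emph{pieces}, each of $\kappa$-measure at most $\frac12$. For an open interval $I$ inside a piece, put
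\[
h(I)=|I|\,(1-\kappa(I))\ge|I|/2.
\]
By Lemma~\ref{l:sched}(b), there is a set over $I$ of mass at least $h(I)$ on which $L$ is a function of $X$ and also a function of $Y$.

Scan the pieces from left to right and serve the values $z$ in any order. From the current position $t$, give the next $z$ the shortest interval $I_z=(t,t+\ell_z)$ in the piece with $h(I_z)=w(z)$. If there is none, abandon the rest of the piece and try the next piece. The function $\ell\mapsto h((t,t+\ell))$ starts at $0$ and is piecewise linear and left-continuous, with only downward jumps. So an abandoned interval has $h<\delta$.

Let $\rho$ be the total weight of the served values. If $\rho<1$, the served and abandoned intervals cover $(0,1)$ up to finitely many points, and each has length at most $2\delta$. Summing over these intervals,
\[
1=\sum_Ih(I)+\sum_I|I|\kappa(I)\le(\rho+4\delta)+2\delta\cdot2 .
\]
Thus $1-\rho\le8\delta$ in all cases.

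For a served $z$, restrict the law of $(U,L)$ to the set over $I_z$ described above, scale it down to mass $w(z)$, and assign it to $Z=z$. Divide the unused part of the law, of mass $1-\rho$, among the unserved values in proportion to $w$. Now $(X,Y,Z)$ has exactly the marginals $\mu,\nu,w$.

For served $z$ put $m_{zi}=\Pr(Z=z,L=i)\le\ell_zr_i$. In that stratum both $X$ and $Y$ can be coarse-grained to $L$, so
\begin{align*}
w(z)J(p_z)&\ge\sum_im_{zi}\,\varphi\bigl(m_{zi}/w(z)\bigr)\\
&\ge\sum_im_{zi}\,\varphi(r_i)-\frac{w(z)}2\ln\frac{\ell_z}{w(z)}.
\end{align*}
The second line uses $\ell_z\ge w(z)$ and $0\le-c\varphi'(c)\le\frac12$ on $(0,1]$.

Now sum over served $z$. We have $\sum_zm_{zi}\le r_i$, $\sum_{z,i}m_{zi}=\rho$ and $\varphi\le1$, so the first terms total at least $\Phi(r)-(1-\rho)$. The subtracted terms total at most $\frac12\sum_z(\ell_z-w(z))\le\frac12(1-\rho)$. Unserved strata contribute nonnegatively. Hence
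\[
A_{rcmi}\ge\Phi(r)-\tfrac32(1-\rho)\ge\Phi(r)-12\delta,
\]
which is Eq.~(\ref{e:r1}).

\emph{(v) The rPMI and rICMI with prescribed $w$.}
Cut $[0,1]$ into consecutive closed intervals in three ways: into $I_x$ of lengths $\mu(x)$ in decreasing order, into $I_y$ of lengths $\nu(y)$ in increasing order, and into $I_z$ of lengths $w(z)$. Put $p^0(x,y,z)=|I_x\cap I_y\cap I_z|$. Let $S_z$ and $T_z$ be the sets of those $x$ and $y$, respectively, whose intervals meet $I_z$.

The intervals $I_z$ that meet a given $I_x$ have total length at most $\mu(x)+2\delta$. Therefore
\begin{equation}
\sum_zw(z)\mu(S_z)\le\sum_x\mu(x)^2+2\delta,
\label{e:S}
\end{equation}
and similarly for $T_z$. If $S_z$ is the whole alphabet, then $I_z$ contains the right endpoint of the first $I_x$. Such $z$ have total weight at most $2\delta$. The same holds for $T_z$.

Let $\pi_\epsilon(x,y,z)$ equal $\epsilon$ if $x\notin S_z$ and $y\notin T_z$, and $\epsilon^2$ otherwise. Subtract the marginals of $\pi_\epsilon$ from $\mu,\nu,w$, repeat the interval construction in the same order with the reduced lengths, and add $\pi_\epsilon$ back. For small $\epsilon$ the result $p^\epsilon$ is strictly positive and has marginals $\mu,\nu,w$. Disjoint closed intervals stay disjoint under a small perturbation, so in stratum $z$ we have $p^\epsilon=\pi_\epsilon$ outside $S_z\times T_z$. In particular $p^\epsilon_z(S_z\times T_z)\to1$ as $\epsilon\to0$.

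Suppose $T_z$ is a proper subset and $x\notin S_z$. Then $p^\epsilon(T_z|x,z)=O(\epsilon)$, and so $j(x,z)\to1$. With Eq.~(\ref{e:S}),
\[
A_{ricmi}\ge\sum_zw(z)\bigl(1-\mu(S_z)\bigr)-2\delta\ge B_{ricmi}-4\delta,
\]
which is Eq.~(\ref{e:r3}).

Suppose both $S_z$ and $T_z$ are proper subsets. The same estimate gives $b_z(T_z)\le\mu(S_z)+O(\epsilon)$ and $a_z(S_z)\le\nu(T_z)+O(\epsilon)$. Coarse-graining to the event $S_z\times T_z$ yields
\[
\liminf_{\epsilon\to0}D_{JS}(p^\epsilon_z\|a_zb_z)\ge\varphi\bigl(\mu(S_z)\nu(T_z)\bigr).
\]
The other $z$ have total weight at most $4\delta$.

Under $p^0$ we have $X\in S_Z$ and $Y\in T_Z$. The difference $\Delta=\mu(S_Z)\nu(T_Z)-\mu(X)\nu(Y)$ therefore satisfies
\[
0\le\Delta\le[\mu(S_Z)-\mu(X)]+[\nu(T_Z)-\nu(Y)],
\]
and $\E\Delta\le4\delta$ by Eq.~(\ref{e:S}). By (F1), with expectations under $p^0$,
\begin{align*}
A_{rpmi}&\ge\E\,\varphi\bigl(\mu(X)\nu(Y)\bigr)-\E\,\psi(\Delta)-4\delta\\
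&\ge B_{rpmi}-\psi(4\delta)-4\delta .
\end{align*}
This is Eq.~(\ref{e:r2}). Letting $\delta\to0$ completes the proof of Proposition~\ref{p:ceil}. \hfill$\square$

\subsection{Proofs for Section~\ref{s:limits}}

\textbf{Proof of Proposition~\ref{p:sharp}.}

\emph{(a)} Here $\mu\vee\nu=\nu$. Label the values $0,1$ in the order listed, and put $u_z=p(Y{=}1|z)$, $v_z=p(X{=}1|z)$ and $e_z=e(p_z)$. The marginals require that the $u_z$ have mean $\frac14$ and that
\begin{equation}
\sum_z(v_z-u_z)=\tfrac14 .
\label{e:quarter}
\end{equation}
By (F3), $\Phi_2''\le-1$. Hence $k[B_{rcmi}-(\C_{rcmi})^2]$ is at least
\[
\sum_z\Bigl\{\tfrac12(u_z-\tfrac14)^2+\bigl[\Phi_2(u_z)-J(p_z)\bigr]\Bigr\},
\]
and both terms are nonnegative. Suppose this sum is below $\frac1{512}$. Then every $u_z$ lies in $(\frac3{16},\frac5{16})$, and Lemma~\ref{l:def} gives $\sum_ze_z<\frac{32}3\cdot\frac1{512}=\frac1{48}$.

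A constant guess of $Y$ has error above $\frac3{16}$, so in each stratum the best guess is $X$ or $1-X$. In the first case $|v_z-u_z|\le e_z$. In the second, $v_z-u_z\ge1-2u_z-e_z>\frac38-e_z$. If the second case never occurs, the sum in Eq.~(\ref{e:quarter}) is below $\frac1{48}$. If it occurs, that sum exceeds $\frac38-\frac1{48}$. Both contradict Eq.~(\ref{e:quarter}).

\emph{(b)} Since $\nu(y)\ge p(y|z)/k$, the first inequality in Eq.~(\ref{e:pmi}) gives $A_{rpmi}\le\varphi(\delta/2)$. On the other hand, $B_{rpmi}=\varphi(1/(2d_Y))\to1$ as $d_Y\to\infty$. It remains to note that $\psi(\delta/2)>\frac\delta4\log_2\frac2\delta$.

\emph{(c)} We have $\mu(x)\ge p(x|z)/k$, and $\sum_xp(x|z)j(x,z)=J(p_z)$ by Eq.~(\ref{e:js}). Lemma~\ref{l:def} and (F3) give $J(p_z)\le\varphi(\frac12)<\frac13$. Therefore
\[
1-(\C_{ricmi})^2\ge\frac1{k^2}\sum_z\bigl(1-J(p_z)\bigr)\ge\frac2{3k},
\]
whereas $1-B_{ricmi}\le\frac1{6k}$. \hfill$\square$

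\medskip
\textbf{Proof of Proposition~\ref{p:hard}.}

\emph{(a)} The case $k=1$ parallels Ref.~\cite{KSS}. The count of connected components used below comes from bin packing with splittable items~\cite{Chung,EvS}.

We reduce from 3-\textsc{Partition}, which is strongly NP-complete~\cite{GJ}. Its input is $3m$ rationals $\theta_x\in(\frac14,\frac12)$ with sum $m\ge2$, and it asks whether they split into groups of sum $1$. Append $t$ pairs of numbers equal to $\frac12$, with $0\le t<k$ chosen so that
\[
(3k-2)m+(2k-1)t=kn
\]
for an integer $n$. This does not change the answer, since a group of sum $1$ that contains $\frac12$ must consist of two halves. Let $\nu$ be uniform on $n$ values, and put
\[
\mu(x)=\frac{k-1+\theta_x}{kn}.
\]
These masses sum to $1$ and are below $1/n$, so $\mu\vee\nu=\nu$.

By Lemma~\ref{l:def} and the strict concavity of $\Phi$, we have $A_{rcmi}=\Phi(\nu)$ exactly when some $p$ with these marginals makes $(Y,Z)$ uniform and $Y$ a function of $(X,Z)$. Multiply all masses by $kn$. Each pair $(y,z)$ becomes a bin to be filled to level $1$. Each $x$ becomes an item of size $k-1+\theta_x$, which may be split but may use at most one bin for each $z$.

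Suppose such a packing exists, and join each item to the bins it uses. A connected component with $s$ items and $v$ bins has at least $s+v-1$ edges and at most $ks$, so $v\le(k-1)s+1$. Its bins are full, so $v=(k-1)s+\sum\theta_x$. Thus $\sum\theta_x$ over the component is a positive integer at most $1$. The components give the required groups.

Conversely, given the groups, lay the items along $[0,kn]$ one group after another. Each group starts at an integer. Measured from that start, its $i$th item lies inside $[(i-1)(k-1),\,(i-1)(k-1)+k]$. Identify the unit interval $[l,l+1]$ with the bin $y=\lfloor l/k\rfloor$, $z=l\bmod k$. Every item then uses at most $k$ consecutive bins, and these have distinct $z$.

\emph{(b)} Since $w(z)\ge p(x,z)$, we have $K(y|x)\ge p(x,y)$, which is Manski's lower bound~\cite{Manski}. Along a maximizing sequence, pass to a limit of the pair consisting of $K$ and $p(x,y)$. Each of the three measures is continuous in $K$, and takes the stated value exactly when the two rows of $K$ have disjoint supports. For $\C_{rmi,do}$ this is Lemma~\ref{l:def} with $X$ and $Y$ exchanged. In that case $p(0,\cdot)$ and $p(1,\cdot)$ have disjoint supports too, each of $\nu$-probability $\frac12$.

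Conversely, let $X$ indicate a set of $\nu$-probability $\frac12$. Approximate this coupling by positive ones with the same marginals, and take $Z$ independent of $(X,Y)$. Then $K(y|x)=p(y|x)$, and the stated values are approached. The existence of such a set is the NP-complete problem \textsc{Partition}~\cite{GJ}. \hfill$\square$

\end{document}
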